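# The Minimax Regret of Dynamic Assortment Planning When Customers Are Identified at Checkout

Claude

*Autonomous unpublished manuscript*

**Abstract.** A store shows one assortment to everyone and learns who a customer is only after she has chosen. Kallus and Udell posed this problem for $m$ customer types and $n$ items, where each type has its own multinomial logit model and the $m\times n$ matrix of utilities has rank $r$. Their guarantee requires a known revenue gap, and they give no lower bound for this problem.

For bounded utilities and assortments of at most $K$ items, with $K$ fixed, we give a polynomial-time algorithm whose regret after $T$ customers is, up to logarithms, at most

$$\sqrt{nT}\;+\;\min\{n^{1/3}T^{2/3},\,n\sqrt m\}\;+\;r(m+n).$$

We prove that this rate, capped at $T$, is optimal at every horizon when the rank is bounded and $m\le n$. It is also optimal for all $m$ and $r$ whenever the last term does not dominate. The last term is itself necessary, within a factor $\max(m,n)^{1/K}$, under a condition on the dimensions.

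The rate has two consequences. In the long run, an arbitrary mixture of logits is no harder than a single logit: the leading term involves neither $m$ nor $r$. In high dimensions, counting parameters gives the wrong answer: even at rank two, regret grows like $T^{2/3}$ until it reaches a plateau set by the birthday problem.

## 1. Introduction

Many retailers cannot tailor what they show. A supermarket stocks one shelf, a restaurant prints one menu, and a website shows one front page to visitors who have not logged in. Choosing this common offer while learning demand is called *dynamic assortment planning*.

When all customers follow one multinomial logit (MNL) model, the optimal regret is of order $\sqrt{nT}$. When customers differ, aggregate demand is a *mixed logit*. If they are also anonymous, then in the worst case one can do no better than to treat the roughly $n^K$ assortments as unrelated (Chen, Han and Wang 2021).

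Retailers often do find out who the customer was, through a loyalty card or a login at checkout. This information arrives too late for personalization. This paper determines what it is worth for learning.

### 1.1 Problem setting

We study the model in the first appendix of Kallus and Udell (2020).

**Identified transactions.** Each record contains the assortment, the choice, and the customer's *type*, which may be her individual id. There are no covariates. Arrival frequencies are unknown and may be arbitrarily uneven.

**Late identification.** The assortment is fixed before the type is drawn. The retailer therefore cannot decide to show a particular customer the same item twice. She must wait for this to happen by chance.

**Low-rank structure.** The utility matrix has bounded entries and is close to a matrix of rank $r$. We need no incoherence, condition number or revenue gap. The unstructured case $r=\min(m,n)$ is included.

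### 1.2 Our approach

Revenue is an average over types, so first-order errors in the preferences of individual types can be removed by debiasing. Preferences then need only be known to accuracy $\sqrt\epsilon$ for revenue to be known to accuracy $\epsilon$. This is why heterogeneity disappears from the leading term.

Low-rank estimation reaches that accuracy cheaply for the *average* item. Planning requires it for *every* item, since the best assortment may consist of the few items that the estimate gets wrong. Finding those items is the real difficulty. We give two tests for doing so. One waits for repeat customers. The other gives up revenue to exploit the curvature of the logit formula. Our main lower bound shows that no algorithm improves on the cheaper of the two.

Complete proofs appear in the appendices.

## 2. Problem statement

There are $m$ types and $n$ items, and assortments contain at most $K\ge2$ items. The revenues $W\in[0,1]^{m\times n}$ are known. The type distribution $\mu$ and the utilities $\Theta^\star\in[-b,b]^{m\times n}$ are unknown. Write

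$$v_{ij}=e^{\Theta^\star_{ij}},\qquad v_{i0}=1,\qquad z_i(S)=1+\sum_{j\in S}v_{ij}.$$

In each round $t=1,\dots,T$:

1. The retailer selects $S_t\subseteq[n]$ with $|S_t|\le K$, using past observations and private randomness.
2. A type $i_t\sim\mu$ is drawn independently.
3. The customer chooses $j_t\in S_t\cup\{0\}$ with probability $v_{i_tj_t}/z_{i_t}(S_t)$, where $0$ means no purchase.
4. The retailer observes $(i_t,j_t)$ and earns $W_{i_tj_t}$, with $W_{i0}=0$.

The expected revenue of $S$ from type $i$ and from the population are

$$f_i(S)=\sum_{j\in S}\frac{W_{ij}v_{ij}}{z_i(S)},\qquad F(S)=\sum_i\mu_if_i(S).$$

**Definition 1.** The *gap* of $S$ is $\max_{|S'|\le K}F(S')-F(S)$. The *regret* of an algorithm is the expected sum of the gaps of $S_1,\dots,S_T$. The *minimax regret* $R^\star$ is the infimum over algorithms of the largest regret over all instances with $\operatorname{rank}(\Theta^\star)\le r$.

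**Notation.** Let $\kappa=1+Ke^b$ and $L=\log(\kappa mnT)$. Then $1/\kappa\le v_{ij}\le\kappa$ and $1\le z_i(S)\le\kappa$. The letters $c,C$ denote positive universal constants, and $c_K,C_K$ depend only on $K$. We write $A\lesssim B$ for $A\le C(\kappa L)^CB$. *With high probability* (w.h.p.) means with probability at least $1-(\kappa mnT)^{-10}$, conditionally on the past. Sample sizes are rounded up. Finally,

$$\Psi=\min\{n^{1/3}T^{2/3},\,n\sqrt m\},\qquad \Phi=\min\{T,\ \sqrt{nT}+\Psi+r(m+n)\}.$$

**Results.** Our first result is an algorithm.

**Theorem 1 (Informal).** *For all $m,n,r,T$, we have $R^\star\lesssim\Phi$.*

The second says that its rate is the right one.

**Theorem 2 (Informal).** *The rate $\Phi$ is optimal up to logarithms for bounded rank and $m\le n$, and also whenever $r(m+n)$ is not the dominant term. It is optimal up to a further factor $\max(m,n)^{1/K}$ whenever $m\le n$ or $r\ge4K^2m^{1/K}$.*

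The formal statements are Theorems 3–5 and Corollary 1 in Section 4.

### 2.1 Related Work

For a single MNL model, Rusmevichientong, Shen and Shmoys (2010) and Sauré and Zeevi (2013) gave gap-dependent bounds. Agrawal et al. (2019) and Chen and Wang (2018) established the minimax rate $\sqrt{nT}$. Chen, Han and Wang (2021) proved the rate $\sqrt{n^KT}$ for adversarial utilities. Their hard instances draw utilities independently over time, so they describe anonymous mixed logit populations. We borrow their idea of a hidden set of items whose proper subsets look ordinary. Customer identities can expose such a set, and our lower bounds measure how quickly.

The closest work is Kallus and Udell (2020). For the present problem they state a regret bound of order $r(m+n)\log T$, assuming nearly uniform arrivals and a known gap $\delta$. Its constant is at least proportional to $mn\|\Theta^\star\|_\infty^2/\delta^2$. We know of no later improvement for this problem.

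Low-rank bandits in which the user is seen *before* the action are studied by Jain and Pal (2023) and Jedra et al. (2024). There the conjectured rate comes from counting parameters and is $\sqrt{(m+n)T}$ at bounded rank. We show that this rate is impossible when the user is seen afterwards. Contexts revealed after the action appear in best-arm identification (Russac et al. 2021, Shahverdikondori et al. 2025), where the instance is fixed and the error probability tends to zero.

Several of our tools are known:

- The debiasing step is a Neyman-orthogonal score (Chernozhukov et al. 2018). Farrell, Liang and Misra (2020) use such scores for heterogeneous structural models, and Krishnamurthy, Wu and Syrgkanis (2018) use them in bandits.
- Our matrix estimator is singular value projection with a relaxed rank (Jain, Tewari and Kar 2014).
- Alternating fitting and testing follows Blum et al. (2017), and elimination follows Even-Dar, Mannor and Mansour (2006).
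- Collision statistics and the second-moment bound over random signs come from distribution testing (Goldreich and Ron 2000, Paninski 2008).
- A $T^{2/3}$ regime caused by informative but costly actions occurs in sparse linear bandits (Hao, Lattimore and Wang 2020).

The rate $\Phi$, the curvature test, and the lower bounds with identified customers are, to our knowledge, new.

## 3. The Static Estimation Problem

Fix a family $\mathcal A$ of nonempty assortments, which will later be the nearly optimal ones. We want to estimate $F$ on $\mathcal A$ while rarely offering anything outside $\mathcal A$. Call an item *live* if some member of $\mathcal A$ contains it. For each live item $j$, fix an assortment $A_j\in\mathcal A$ containing $j$.

An estimate $\widehat\Theta$ always has entries in $[-b,b]$, and hats denote quantities computed from it. Put

$$\Delta_{ij}=v_{ij}-\hat v_{ij},\qquad \Delta_i(S)=\sum_{j\in S}\Delta_{ij},\qquad \mathrm{err}_j=\sum_i\mu_i\Delta_{ij}^2 .$$

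### 3.1 A Debiased Revenue Estimator

When $j\in S_t$, define the *residuals*

$$Y_{tj}=\mathbf 1[j_t=j]-\hat v_{i_tj}\mathbf 1[j_t=0],\qquad Z_{tj}=\hat z_{i_t}(S_t)\,Y_{tj}.$$

They satisfy $|Y_{tj}|\le\kappa$ and $|Z_{tj}|\le\kappa^2$. Given $i_t=i$ and $S_t=S$, their means are

$$\mathbb E\,Y_{tj}=\frac{\Delta_{ij}}{z_i(S)},\qquad \mathbb E\,Z_{tj}=\Delta_{ij}-\frac{\Delta_{ij}\Delta_i(S)}{z_i(S)}. \tag{1}$$

For each live $j$, offer $A_j$ in a block $B_j$ of $N$ fresh rounds, and let $B$ be any one of these blocks. With $g_{ij}(S)=(W_{ij}-\hat f_i(S))/\hat z_i(S)$, define

$$\widetilde F(S)=\frac1N\sum_{t\in B}\hat f_{i_t}(S)+\sum_{j\in S}\frac1N\sum_{t\in B_j}g_{i_tj}(S)\,Z_{tj}. \tag{2}$$

**Lemma 1 (Debiasing).** *If $N=C\kappa^7L/\epsilon^2$, then w.h.p., for all $S\in\mathcal A$,*

$$|\widetilde F(S)-F(S)|\le\epsilon/2+2K^2\max_{j\text{ live}}\mathrm{err}_j .$$

The sample size depends on $m$ only through $L$, and the error in preferences enters squared.

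### 3.2 Recovery Guarantee for the Average Item

Suppose $\Theta^\star$ is entrywise within $\xi\ge0$ of a matrix of rank at most $r$. Fix a target $\eta\in(0,1]$ with $\eta\ge2^{16}\kappa^8\xi^2$ and $\log(1/\eta)\le CL$. Let $\beta=\eta/(8\kappa^2)$.

We first set aside rare types. Offer any member of $\mathcal A$ for $CmL/\beta$ rounds. Let $\hat\mu$ be the empirical type distribution and $I=\{i:\hat\mu_i\ge\beta/m\}$. By Chernoff's bound, w.h.p. every type with $\mu_i\ge\beta/(2m)$ is estimated within a factor of two, and no other type belongs to $I$. Hence

$$\tfrac12\le\mu_i/\hat\mu_i\le2\quad(i\in I),\qquad \sum_{i\notin I}\mu_i\le2\beta. \tag{3}$$

Lemmas 2 and 3 assume (3).

Let $U$ be a set of $u\ge1$ live items. Put $\gamma=1/(4\kappa^3)$, $r'=\lceil4r/\gamma^2\rceil$ and $D=\operatorname{diag}(\sqrt{\hat\mu_i/u})_{i\in I}$. The procedure $\mathrm{Fit}(U)$ starts from $\widehat\Theta=0\in\mathbb R^{I\times U}$ and repeats the following steps $\lceil(2/\gamma)\log(3\kappa/\sqrt\beta)\rceil$ times.

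1. For $N=Cr'(m+n)L/(\gamma^2\beta)$ rounds, draw $k_t$ uniformly from $U$ and offer $A_{k_t}$.
2. Form $\displaystyle X=\widehat\Theta+\frac{u}{2\kappa N}\sum_{t:\,i_t\in I}\frac{Y_{tk_t}}{\hat\mu_{i_t}}e_{i_t}e_{k_t}^\top$.
3. Take the best rank-$r'$ approximation of $DX$, multiply it by $D^{-1}$, and clip its entries to $[-b,b]$. This is the new $\widehat\Theta$.

Rows outside $I$ are set to zero.

**Lemma 2 (Fitting).** *$\mathrm{Fit}(U)$ uses $\lesssim r(m+n)/\eta$ rounds, all in $\mathcal A$. W.h.p., $\frac1u\sum_{j\in U}\mathrm{err}_j\le\eta/2$.*

### 3.3 Two Tests for a Single Item

Call a test of an estimated column $j$ *valid* if, w.h.p., it accepts when $\mathrm{err}_j\le\eta$ and rejects when $\mathrm{err}_j\ge9\kappa^6\eta$.

The mean residual does not give a valid test, because errors of opposite signs cancel across types. One remedy is to multiply two residuals from the same customer.

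**Lemma 3 (Collision test).** *There is a valid test that uses $\lesssim\sqrt m/\eta$ rounds, all offering $A_j$.*

The other remedy needs no repeat customers. The linear term of $\mathbb EZ_{tj}$ in (1) does not depend on the assortment, while the quadratic term does. Comparing two assortments therefore isolates the squared error.

**Lemma 4 (Curvature test).** *Given another estimated column $k$ with $\mathrm{err}_k\le\eta$, there is a valid test that uses $\lesssim1/\eta^2$ rounds, offering $\{j\}$ and $\{j,k\}$.*

These two assortments may lie outside $\mathcal A$ and have large gaps.

### 3.4 Recovery Guarantee for Every Item

> **Algorithm 1** (input: $\mathcal A$, $\eta$, and one of the two tests)
>
> 1. Compute $\hat\mu$ and $I$.
> 2. Pick a live item $k$, run $\mathrm{Fit}(\{k\})$, and freeze column $k$. Let $U$ be the set of other live items.
> 3. While $U\ne\emptyset$: run $\mathrm{Fit}(U)$, test each column in $U$, freeze the accepted columns, and remove them from $U$.
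> 4. Output the frozen columns.

**Lemma 5 (Uniform recovery).** *Suppose that (3) holds and that every call to Lemmas 2–4 succeeds. Then Algorithm 1 makes at most $2+\log_2n$ fits and $2n$ tests, and its output has $\mathrm{err}_j\le9\kappa^6\eta$ for every live $j$.*

The output need not have low rank, and Lemma 1 does not require it to.

## 4. The Dynamic Assortment Planning Problem

### 4.1 Lower bounds

**Theorem 3.** *If $b\ge1$, $r\ge2$ and $n\ge16K$, then*

$$R^\star\ge\frac{c}{K^4}\min\Big\{T,\ \sqrt{nT}+\min\big\{n^{1/3}T^{2/3},\ n\sqrt{\min(m,T)}\big\}\Big\}.$$

*This holds even if all revenues equal one and $\mu$ is known to be uniform.*

**Theorem 4.** *Let $b\ge1$. Suppose the integers $m'\le m$ and $n'\le n$ satisfy $\min(m',n')\le r$, $n'\ge4K^2(m')^{1/K}$ and $m'\ge C_K\log n'$. Then*

$$R^\star\ge c_K\min\{T,\ n'(m')^{1-1/K}\}.$$

#### 4.1.1 Proof sketch for Theorems 3 and 4

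For Theorem 3, all items are identical except for a hidden pair. Each type prefers one member of the pair, by an amount of order $\lambda$. Offering both members gains order $\lambda^2$ in revenue.

We tune the utilities so that a full assortment containing just one member looks exactly ordinary on a customer's first visit. The retailer then has three options:

- Wait for repeat customers, which takes $n\sqrt m/\lambda^2$ rounds.
- Leave part of the shelf empty, at constant cost, for $n/\lambda^4$ rounds.
- Try all pairs, which takes $n^2/\lambda^4$ rounds.

A second-moment bound shows that no adaptive combination does better.

For Theorem 4, preferences are random signs, except that the signs of $K$ hidden items satisfy a parity constraint. Nothing is learned about the hidden items until a single type has been shown all of them.

### 4.2 A Matching Algorithm

Let $\bar\epsilon=\max\{\sqrt{n/T},\ \Psi/T,\ 2^{22}\kappa^{16}\xi^2\}$. The following algorithm stops whenever the horizon is reached.

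> **Algorithm 2** (input: $T,r,b,\xi$)
>
> Let $\mathcal A$ contain all nonempty assortments, and let $\epsilon=1/2$.
>
> While $\epsilon\ge\bar\epsilon$ and $|\mathcal A|>1$:
>
> 1. *Estimate.* Run Algorithm 1 with $\eta=\epsilon/(36\kappa^8)$. Use the curvature test if $\epsilon^{-2}\le\sqrt m$, and the collision test otherwise.
> 2. *Debias.* Compute $\widetilde F$ as in Lemma 1.
> 3. *Eliminate.* Remove every $S$ with $\widetilde F(S)<\max_{\mathcal A}\widetilde F-2\epsilon$. Halve $\epsilon$.
>
> Offer any member of $\mathcal A$ in all remaining rounds.

**Theorem 5.** *Suppose $\Theta^\star$ is entrywise within $\xi$ of a matrix of rank at most $r$. For every $\mu$ and $W$, Algorithm 2 satisfies*

$$\mathrm{Regret}\lesssim\sqrt{nT}+\min\{n^{1/3}T^{2/3},\,n\sqrt m\}+r(m+n)+T\xi^2 .$$

*If $\xi=0$ and all assortments but one have gap at least $\delta$, then the same algorithm, which is not given $\delta$, also satisfies*

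$$\mathrm{Regret}\lesssim n/\delta+\min\{n/\delta^2,\,n\sqrt m\}+r(m+n).$$

*Its running time is $n^K$ times a polynomial in $m,n,T$.*

**Corollary 1.** *Fix $K\ge2$ and $b\ge1$. Let $n\ge C_K$ and $2\le r\le\min(m,n)$. Up to constants and powers of $L$:*

1. *If $r(m+n)\le\sqrt{nT}+\Psi$, then $R^\star=\Phi$.*
2. *If $m\le n$, then $r^{-1/K}\Phi\le R^\star\le\Phi$ for every $T$. In particular, $R^\star=\Phi$ at bounded or polylogarithmic rank.*
3. *If $m>n$ and $r\ge4K^2m^{1/K}$, then $m^{-1/K}\Phi\le R^\star\le\Phi$ for every $T$.*

#### 4.2.1 Proof sketch for Theorem 5

In the phase with accuracy $\epsilon$, each member of $\mathcal A$ has gap $O(\epsilon)$. Fitting takes about $r(m+n)/\epsilon$ rounds, so it costs $r(m+n)$ however small $\epsilon$ is. Debiasing takes $n/\epsilon^2$ rounds and costs $n/\epsilon$. The collision tests cost $n\sqrt m$, and the curvature tests cost $n/\epsilon^2$. Summing over phases gives the bound.

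#### 4.2.2 Discussion of Theorem 5

For any $m$ and $r$, the regret is $\lesssim\sqrt{nT}+r(m+n)+n\sqrt m$. Up to logarithms, heterogeneity is thus a one-time cost. With no structure at all, the bound is $\sqrt{nT}+mn$.

Table 1 describes the running example of Kallus and Udell. Their high-dimensional regime, $n\ll T\ll n^2$, splits in two. In both parts the regret exceeds the parameter-counting rate $\sqrt{nT}$, by as much as $n^{1/8}$.

*Table 1. Minimax regret, up to logarithms, for $m=n$ and bounded rank $r\ge2$.*

| Horizon | $T\le n$ | $n\le T\le n^{7/4}$ | $n^{7/4}\le T\le n^2$ | $T\ge n^2$ |
|---|---|---|---|---|
| Regret | $T$ | $n^{1/3}T^{2/3}$ | $n^{3/2}$ | $\sqrt{nT}$ |
| Main cost | too few data | costly experiments | waiting for repeat customers | sampling noise |

Because the approximation error enters Theorem 5 squared, the rank assumption can be replaced by bounded latent features of any dimension.

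**Corollary 2.** *Fix $K\ge2$ and $b\ge1$. Let $2\le m\le n$ and $n\ge16K$. Consider all instances with $\Theta^\star_{ij}=\langle x_i,x'_j\rangle$, where the vectors have norm at most $\sqrt b$ and arbitrary dimension. The minimax regret over this class is $\min\{T,\sqrt{nT}+\Psi\}$ up to logarithms, the same as at rank two.*

### 4.3 Two Extensions

The term $\Psi$ is caused entirely by the timing of identification.

**Theorem 6.** *Let $\operatorname{rank}(\Theta^\star)\le r$, and suppose $i_t$ is revealed before $S_t$ is chosen. Then there is an algorithm whose expected revenue falls short of $T\max_SF(S)$ by $\lesssim\sqrt{nT}+r(m+n)$.*

Kallus and Udell ask about choice models with richer substitution patterns. For planning, our long-run conclusion does not depend on the logit form. Suppose that type $i$, when offered $S$, has purchase probabilities $p(S;\Theta^\star_{iS})\in\mathbb R^S$, where $p$ is known. Call $p$ *$\kappa$-regular*, for some $\kappa\ge1+Ke^b$, if on $[-b,b]^S$:

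- it is twice continuously differentiable, with first and second partial derivatives bounded by $\kappa$; and
- its Jacobian $H$ satisfies $x^\top Hx\ge\|x\|^2/\kappa$.

**Theorem 7.** *If $p$ is $\kappa$-regular and $\operatorname{rank}(\Theta^\star)\le r$, then there is an algorithm for the protocol of Section 2 with regret $\lesssim\sqrt{nT}+r(m+n)+n\sqrt m$.*

Examples include nested logit with dissimilarity parameters in a compact subset of $(0,1]$, and probit with covariance eigenvalues in a compact subset of $(0,\infty)$. In both, $H$ is the positive definite Hessian of the expected maximum utility, and compactness gives a $\kappa$ independent of $m$ and $n$. We make no claim about running time in Theorem 7.

## 5. Conclusion

Identifying customers at checkout eventually makes a mixture of logits as easy to plan for as a single logit. Before that point, the retailer must pay to verify her estimate of every item, and low rank does not remove this cost.

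Three questions remain open. We have not determined the short-horizon regret when $m\gg n$ and $r<4K^2m^{1/K}$. The factors $r^{1/K}$ and $m^{1/K}$ in Corollary 1 remain to be closed. We have also not optimized the polynomial dependence on $Ke^b$.

# Appendices

## A. Proofs of the Estimation Guarantees

**Proof of Lemma 1.** We have

$$\sum_{j\in S}(W_{ij}-\hat f_i(S))v_{ij}=z_i(S)\big(f_i(S)-\hat f_i(S)\big)+\hat f_i(S),\qquad \sum_{j\in S}(W_{ij}-\hat f_i(S))\hat v_{ij}=\hat f_i(S).$$

Subtracting, and using $\hat z_i(S)=z_i(S)-\Delta_i(S)$, gives

$$f_i(S)-\hat f_i(S)=\sum_{j\in S}g_{ij}(S)\Big(\Delta_{ij}-\frac{\Delta_{ij}\Delta_i(S)}{z_i(S)}\Big).$$

By (1) and (2), the linear terms cancel:

$$\mathbb E\widetilde F(S)-F(S)=\sum_i\mu_i\sum_{j\in S}g_{ij}(S)\Delta_{ij}\Big(\frac{\Delta_i(S)}{z_i(S)}-\frac{\Delta_i(A_j)}{z_i(A_j)}\Big).$$

Here $|g_{ij}|\le1$, $z_i\ge1$, and all items of $S$ and $A_j$ are live. By Cauchy–Schwarz, the bias is at most $2K^2\max_{j\text{ live}}\mathrm{err}_j$ in absolute value.

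The estimator is a sum of at most $K+1\le\kappa$ averages of independent terms bounded by $\kappa^2$. By Hoeffding's inequality, each deviates from its mean by more than $\epsilon/(2\kappa)$ with probability at most $2\exp(-N\epsilon^2/(8\kappa^6))$. A union bound over at most $\kappa(n+1)^K$ averages finishes the proof. ∎

The proof of Lemma 2 uses a fact about truncated singular value decompositions.

**Lemma 6 (Truncation).** *Let $X=M+E+Z$ with $\operatorname{rank}(M)\le r\le r'$, and let $X'$ be a best rank-$r'$ approximation of $X$ in Frobenius norm. Then*

$$\|X'-M\|_F\le\big(1+\sqrt{r/r'}\big)\big(\|E\|_F+\sqrt{2r'}\,\|Z\|_{\rm op}\big).$$

*Proof.* Let $P$ be the orthogonal projection onto the sum of the column spaces of $X'$ and $M$. It has rank at most $r+r'$. If $PA=A$, then $\|X-A\|_F^2=\|PX-A\|_F^2+\|X-PX\|_F^2$. So $X'$ is also a best rank-$r'$ approximation of $PX$. If $s_1\ge\dots\ge s_{r+r'}$ are the singular values of $PX$, padded with zeros, then

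$$\|X'-PX\|_F^2=\sum_{l=r'+1}^{r+r'}s_l^2\le\frac r{r'}\sum_{l=r+1}^{r+r'}s_l^2\le\frac r{r'}\|PX-M\|_F^2 .$$

Finally, $\|PX-M\|_F=\|PE+PZ\|_F\le\|E\|_F+\sqrt{2r'}\|Z\|_{\rm op}$. The triangle inequality gives the claim. ∎

We also use the matrix Bernstein inequality (Tropp 2012, Theorem 1.6). Let $G_t$ be independent, centered $d_1\times d_2$ matrices with $\|G_t\|_{\rm op}\le a$. Suppose $\sum\mathbb EG_tG_t^\top$ and $\sum\mathbb EG_t^\top G_t$ both have norm at most $V$. Then

$$\mathbb P\Big(\big\|\textstyle\sum_t G_t\big\|_{\rm op}\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2}{2V+2ax/3}\Big).$$

**Proof of Lemma 2.** Restrict all matrices to $I\times U$, and condition on the start of an iteration.

*Drift.* By (1) and the mean value theorem,

$$\mathbb EX_{ij}-\widehat\Theta_{ij}=\frac1{2\kappa}\,\frac{\mu_i}{\hat\mu_i}\,\frac{\Delta_{ij}}{z_i(A_j)}=c_{ij}(\Theta^\star_{ij}-\widehat\Theta_{ij}),$$

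where (3) gives $\gamma\le c_{ij}\le1$. Writing $d=\|D(\widehat\Theta-\Theta^\star)\|_F$, we get $\|D(\mathbb EX-\Theta^\star)\|_F\le(1-\gamma)d$.

*Noise.* The matrix $D(X-\widehat\Theta)$ is the average of the independent matrices

$$G_t=\mathbf 1[i_t\in I]\,\frac{Y_{tk_t}}{2\kappa}\sqrt{u/\hat\mu_{i_t}}\;e_{i_t}e_{k_t}^\top .$$

They satisfy $\|G_t\|_{\rm op}\le\sqrt{um/\beta}$. The matrices $\mathbb EG_tG_t^\top$ and $\mathbb EG_t^\top G_t$ are diagonal, with entries at most $u$ and $m$ respectively, by (3). Centering at most doubles the norm bound and does not increase the second moments. Hence w.h.p., in all iterations,

$$\zeta:=\|D(X-\mathbb EX)\|_{\rm op}\le C\sqrt{\frac{(m+n)L}{N}}+C\frac{(m+n)L}{N\sqrt\beta}\le\frac{\gamma\sqrt\beta}{12\sqrt{2r'}},$$

provided the constant in $N$ is large enough.

*Recursion.* Let $M$ have rank at most $r$ and be entrywise within $\xi$ of $\Theta^\star$. Then $\|D(M-\Theta^\star)\|_F\le\xi$. Apply Lemma 6 to

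$$DX=DM+D(\mathbb EX-M)+D(X-\mathbb EX).$$

Clipping does not increase the error of any entry, and $\sqrt{r/r'}\le\gamma/2$. So the new error is

$$d'\le\xi+(1+\gamma/2)\big((1-\gamma)d+\xi+\sqrt{2r'}\zeta\big)\le(1-\gamma/2)d+3\xi+2\sqrt{2r'}\zeta .$$

The assumption $\eta\ge2^{16}\kappa^8\xi^2$ gives $\xi\le\gamma\sqrt\beta/18$. Therefore $d'\le(1-\gamma/2)d+\gamma\sqrt\beta/3$. Initially $d\le b\le\kappa$, so after the last iteration $d\le\sqrt\beta/3+2\sqrt\beta/3=\sqrt\beta$.

Finally, $|\Delta_{ij}|\le\kappa|\widehat\Theta_{ij}-\Theta^\star_{ij}|$ and $|\Delta_{ij}|\le\kappa$. By (3),

$$\frac1u\sum_{j\in U}\mathrm{err}_j\le2\kappa^2d^2+2\beta\kappa^2\le\eta/2. \qquad∎$$

**Proof of Lemma 3.** Offer $A_j$ in two blocks $B,B'$ of $N=64\kappa^2\sqrt m/\eta$ rounds each, and let

$$Q=\frac1{N^2}\sum_{s\in B,\,t\in B'}h_{st},\qquad h_{st}=\mathbf 1[i_s=i_t\in I]\,\frac{Y_{sj}Y_{tj}}{\hat\mu_{i_s}} .$$

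Put $y_i=\Delta_{ij}/z_i(A_j)$. Then $q:=\mathbb EQ=\sum_{i\in I}\mu_i^2y_i^2/\hat\mu_i$. By (3),

$$\frac{\mathrm{err}_j-\eta/4}{2\kappa^2}\le q\le2\,\mathrm{err}_j. \tag{4}$$

So $q\le2\eta$ when the test must accept, and $q\ge8\eta$ when it must reject.

We have $\mathbb Eh_{st}^2\le\kappa^4\sum_{i\in I}\mu_i^2/\hat\mu_i^2\le4m\kappa^4$. The conditional mean of $h_{st}$ given one of its two rounds has second moment at most $\kappa^2\sum_{i\in I}\mu_i^3y_i^2/\hat\mu_i^2\le2\kappa^2q$. Terms that share no round are independent. Thus

$$\operatorname{Var}Q\le\frac{4m\kappa^4}{N^2}+\frac{4\kappa^2q}{N}\le\frac{\eta^2}{1024}+\frac{q\eta}{16}.$$

By Chebyshev's inequality, the rule "accept if $Q\le4\eta$" errs with probability at most $1/4$ in either case. Take the majority of $CL$ repetitions. ∎

**Proof of Lemma 4.** Let $q$ be the mean of $Z_{tj}$ under $\{j,k\}$ minus its mean under $\{j\}$. By (1),

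$$q=\sum_i\mu_i\left[\frac{v_{ik}\,\Delta_{ij}^2}{(1+v_{ij})(1+v_{ij}+v_{ik})}-\frac{\Delta_{ij}\Delta_{ik}}{1+v_{ij}+v_{ik}}\right].$$

The coefficient of $\Delta_{ij}^2$ lies in $[\kappa^{-3},1]$. By Cauchy–Schwarz and $\mathrm{err}_k\le\eta$,

$$\kappa^{-3}\mathrm{err}_j-\sqrt{\eta\,\mathrm{err}_j}\le q\le\mathrm{err}_j+\sqrt{\eta\,\mathrm{err}_j}.$$

So $q\le2\eta$ if $\mathrm{err}_j\le\eta$, and $q\ge6\kappa^3\eta$ if $\mathrm{err}_j\ge9\kappa^6\eta$. By Hoeffding's inequality, $C\kappa^4L/\eta^2$ rounds of each assortment estimate $q$ within $\eta$ w.h.p. Accept if the estimate is at most $4\eta$. ∎

**Proof of Lemma 5.** Lemma 2 gives $\mathrm{err}_k\le\eta$. In each pass, Lemma 2 and Markov's inequality show that at least half of the columns in $U$ have $\mathrm{err}_j\le\eta$. These are accepted, so $|U|$ at least halves. By validity, every accepted column has $\mathrm{err}_j\le9\kappa^6\eta$. ∎

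## B. Proofs of Regret Bounds

### B.1 Lower bounds

**Proof of Theorem 3.** Take $W\equiv1$ and $\mu$ uniform, so that $F(S)=1-\frac1m\sum_i1/z_i(S)$. Fix an algorithm whose regret is at most $R$ on all the instances below. Let $\mathbb P_0$ and $\mathbb E_0$ refer to the null instance $\Theta^\star=0$.

*Step 1: the alternatives.* Let $0<\lambda\le1/4$ and $h=\lambda/K$. For $s=\pm1$ put

$$x_s=\frac{1-s\lambda}{1+sh}.$$

Direct calculation gives

$$|x_s-1|\le2\lambda,\qquad x_++x_--2=\frac{2(K+1)h^2}{1-h^2}\le2\lambda^2,\qquad K+x_s=\frac{K+1}{1+sh}. \tag{5}$$

Choose distinct *special* items $a,a'$ and signs $\sigma\in\{\pm1\}^m$, all uniformly at random. Set $v_{ia}=x_{\sigma_i}$, $v_{ia'}=x_{-\sigma_i}$, and all other $v_{ij}=1$. Then $\Theta^\star$ has at most two nonzero columns, and its entries are bounded by $\log2$.

A full assortment containing both special items has $z_i=(K+1)(1+h^2)/(1-h^2)$ for every $i$. So each assortment with no special item has gap at least

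$$\frac{2h^2}{(K+1)(1+h^2)}\ge\frac{\lambda^2}{K^3}. \tag{6}$$

Say that $S$ is *touching* if it contains a special item. Say that it is *revealing* if it is touching and either $|S|<K$ or it contains both special items.

*Step 2: one round.* Fix $a,a'$, a touching $S$, and an outcome $j\in S\cup\{0\}$. For a type with sign $s$, the likelihood ratio against the null is

$$\ell_s=\frac{1+\alpha_s}{1+\omega_s},\qquad\text{where }\ 1+\alpha_s=v_{ij},\quad 1+\omega_s=\frac{z_i(S)}{|S|+1}.$$

By (5), $|\alpha_s|\le2\lambda$ and $|\omega_s|\le\lambda$, while $|\alpha_++\alpha_-|$ and $|\omega_++\omega_-|$ are at most $2\lambda^2$. Hence $|\ell_s-1|\le4\lambda$.

Write $\ell_s-1=\phi+s\psi$, so that $|\phi|,|\psi|\le4\lambda$. Averaging the identity $\ell_s-1=\alpha_s-\omega_s-\omega_s(\ell_s-1)$ over $s$ gives $|\phi|\le6\lambda^2$.

Suppose $S$ is not revealing. The last identity in (5) shows that $\ell_s$ equals $1+sh$ or $1-s\lambda$, with $s$ reversed if the special item is $a'$. In this case $\phi=0$.

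For two sign vectors $\sigma,\sigma'$ put

$$\Gamma=\frac1m\Big(\Big|\sum_i\sigma_i\Big|+\Big|\sum_i\sigma_i'\Big|+\Big|\sum_i\sigma_i\sigma'_i\Big|\Big).$$

The type is drawn after $S$ is chosen, and under the null the outcome is independent of the type. Since $\mathbb E_0(\ell_s-1)=0$, expanding the product gives

$$\mathbb E_0[\ell_{\sigma_i}\ell_{\sigma'_i}\mid S]\le1+16\lambda^2\Gamma\,\mathbf 1[S\text{ touching}]+36\lambda^4\,\mathbf 1[S\text{ revealing}]. \tag{7}$$

*Step 3: budgets.* Let

$$N_1=\frac{8KT}{n},\qquad N_2=\frac{12K^3R}{n}+\frac{4K^2T}{n^2}.$$

Let $\mathcal G$ be the event that at most $N_1$ rounds are touching and at most $N_2$ are revealing.

Under the null, the offers are independent of $(a,a')$. A given offer is touching with probability at most $2K/n$, and contains both special items with probability at most $K^2/n^2$. An offer of size less than $K$ has gap at least $1/(K(K+1))$, so the expected number of such offers is at most $K(K+1)R$. Each budget is therefore at least four times the corresponding expected count. By Markov's inequality, $\mathbb P_0(\mathcal G)\ge1/2$ on average over $(a,a')$.

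*Step 4: change of measure.* Fix $(a,a')$. Let $\Lambda_\sigma$ be the product of the one-round likelihood ratios over those $t\le T$ for which $S_1,\dots,S_t$ respect both budgets. Whether round $t$ is included is determined before $(i_t,j_t)$ is drawn. Hence $\mathbb E_0\Lambda_\sigma=1$ and $\mathbb P_\sigma(\mathcal G)=\mathbb E_0[\Lambda_\sigma\mathbf 1_{\mathcal G}]$. With $\bar\Lambda=\mathbb E_\sigma\Lambda_\sigma$,

$$\mathbb E_\sigma\mathbb P_\sigma(\mathcal G)\ge\mathbb P_0(\mathcal G)-\tfrac12\mathbb E_0|\bar\Lambda-1|\ge\mathbb P_0(\mathcal G)-\tfrac12\sqrt{\mathbb E_0\bar\Lambda^2-1}. \tag{8}$$

Dividing each round's factor in $\Lambda_\sigma\Lambda_{\sigma'}$ by the right side of (7) produces a nonnegative supermartingale. The budgets bound the product of the divisors, so

$$\mathbb E_0[\Lambda_\sigma\Lambda_{\sigma'}]\le\exp(16\lambda^2N_1\Gamma+36\lambda^4N_2).$$

Now choose

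$$\lambda^2=\min\Big\{\frac1{16},\ \frac{\sqrt m}{500N_1},\ \frac1{\sqrt{500N_2}}\Big\}.$$

Let $V=|\sum_i\sigma_i|/\sqrt m$. Then $\mathbb Ee^V\le2e^{1/2}\le e^{1.2}$, so Jensen's inequality gives $\mathbb Ee^{\tau V}\le e^{1.2\tau}$ for $0\le\tau\le1$. For independent $\sigma,\sigma'$, each of the three terms of $\sqrt m\,\Gamma$ has the law of $V$. By Hölder's inequality,

$$\mathbb E_0\bar\Lambda^2\le e^{36/500}\,\mathbb Ee^{48V/500}\le e^{0.2}<5/4 .$$

By (8), $\mathcal G$ has probability at least $1/4$ under the random alternative.

*Step 5: regret.* On $\mathcal G$, at least $T-N_1\ge T/2$ rounds are not touching. By (6),

$$R\ge\frac{T\lambda^2}{8K^3}\ge\frac{cT}{K^3}\min\Big\{1,\ \frac{n\sqrt m}{KT},\ \sqrt{\frac n{K^3R}},\ \frac n{K\sqrt T}\Big\}.$$

Solving for $R$ in the third case gives

$$R\ge cK^{-4}\min\{T,\ n\sqrt m,\ n^{1/3}T^{2/3},\ n\sqrt T\}. \tag{9}$$

*Step 6: the term $\sqrt{nT}$.* Instead choose one special item $a$ uniformly, and set $v_{ia}=1+\lambda$ for every type. Use the single budget $N_1=4KT/n$, and let $\lambda^2=\min\{1,1/(5N_1)\}$.

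Each one-round likelihood ratio is within $\lambda$ of one. The argument of Step 4 gives $\mathbb E_0\Lambda^2\le e^{\lambda^2N_1}<5/4$. The budget is respected with probability at least $3/4$ under the null, and hence at least $1/2$ under the alternative, on average over $a$. Each offer without $a$ has gap at least $\lambda/(K+2)^2$. Therefore $R\ge cK^{-2}\min\{T,\sqrt{nT/K}\}$. Together with (9), this proves the theorem. ∎

**Proof of Theorem 4.** Let $\mu$ be uniform on $[m']$, and let $W_{ij}=\mathbf 1[j\le n']$. On the block $[m']\times[n']$ put $v_{ij}=1+\sigma_{ij}/2$ with $\sigma_{ij}=\pm1$. Elsewhere put $v_{ij}=1$. Then $\operatorname{rank}(\Theta^\star)\le r$ and $\|\Theta^\star\|_\infty\le\log2$.

Choose a uniformly random $K$-subset $S^\star\subseteq[n']$. Under the *null prior*, the signs are independent and uniform. Under the *planted prior*, each row is conditioned on

$$\prod_{j\in S^\star}\sigma_{ij}=(-1)^{K+1}.$$

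The rows remain independent, and each row remains uniform on any set of coordinates that does not contain $S^\star$.

*The planted assortment is best.* Use $1/z=\int_0^\infty e^{-xz}dx$ and $\mathbb E[\sigma e^{-x\sigma/2}]=-\sinh(x/2)$ for a uniform sign $\sigma$. The conditioned row has density $1+(-1)^{K+1}\prod_{j\in S^\star}\sigma_{ij}$. So planting lowers $\mathbb E[1/z_i(S^\star)]$ by

$$g_K=\int_0^\infty e^{-(K+1)x}\sinh^K(x/2)\,dx>0 .$$

Every other assortment within $[n']$ has independent signs and at most $K$ items. Its prior mean revenue is therefore at least $g_K$ below that of $S^\star$.

Since $m'\ge C_K\log n'$, Hoeffding's inequality and a union bound show that, with probability at least $3/4$, all assortments within $[n']$ have $F(S)$ within $g_K/4$ of its prior mean. For arbitrary $S$ we have $F(S)\le F(S\cap[n'])$. On this event, every $S\ne S^\star$ has gap at least $g_K/2$.

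*The planted assortment is not found.* Let $T_0=\min\{T,\lfloor n'(m')^{1-1/K}/(4K)\rfloor\}$. Let $O_i$ be the set of items shown to type $i$ in the first $T_0$ rounds. Let $\mathcal G$ be the event that no $O_i$ contains $S^\star$.

Given the algorithm's random seed, the probability of a transcript factors over types. The factor for type $i$ depends only on the law of $(\sigma_{ij})_{j\in O_i\cap[n']}$. Each transcript in $\mathcal G$ therefore has the same probability under both priors.

Under the null prior, $S^\star$ is independent of the transcript. Also $|O_i|\le KT_i$, where $T_i\sim\mathrm{Bin}(T_0,1/m')$ counts the visits of type $i$. The binomial moment bound $\mathbb ET_i^K\le(T_0/m'+K)^K$ gives

$$\mathbb P(\mathcal G^c)\le\sum_{i\le m'}\mathbb E\Big(\frac{KT_i}{n'}\Big)^K\le m'\Big(\frac{KT_0}{m'n'}+\frac{K^2}{n'}\Big)^K\le m'\Big(\frac1{2(m')^{1/K}}\Big)^K\le\frac14 .$$

On $\mathcal G$, the assortment $S^\star$ is not offered in the first $T_0$ rounds. The regret under the planted prior is therefore at least $\frac12\cdot T_0\,g_K/2$. ∎

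### B.2 Upper bounds

**Proof of Theorem 5.** Every phase has $\epsilon\ge\bar\epsilon$, so $\eta$ meets the conditions of Section 3.2. Gaps are nonnegative, so we may bound the regret as though every phase were completed.

There are $O(L)$ phases. Until the first failure, Lemma 5 shows that each phase invokes $O(n)$ high-probability statements. All of them hold with probability at least $1-C/T$, and the complementary event contributes at most $C$ to the regret. Assume that they all hold.

By Lemmas 1 and 5, in each phase every $S\in\mathcal A$ has

$$|\widetilde F(S)-F(S)|\le\epsilon/2+18K^2\kappa^6\eta\le\epsilon .$$

So an optimal assortment is never eliminated, and every survivor has gap at most $4\epsilon$. After halving, every member of $\mathcal A$ has gap at most $8\epsilon$. This also holds initially.

Consider one phase. Estimating $\mu$ and fitting take $\lesssim r(m+n)/\epsilon$ rounds in $\mathcal A$. Debiasing takes $\lesssim n/\epsilon^2$ rounds in $\mathcal A$. The tests take either $\lesssim n\sqrt m/\epsilon$ rounds in $\mathcal A$, or $\lesssim n/\epsilon^2$ rounds with gap at most one. By the choice of test, the regret of the phase is

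$$\lesssim r(m+n)+n/\epsilon+n\min\{\epsilon^{-2},\sqrt m\}. \tag{10}$$

We have $n/\bar\epsilon\le\sqrt{nT}$. We also have $n\min\{\bar\epsilon^{-2},\sqrt m\}\le\Psi$: this is clear if $\Psi=n\sqrt m$, and otherwise it follows from $\bar\epsilon\ge(n/T)^{1/3}$. The rounds after the loop cost at most $8T\bar\epsilon\lesssim\sqrt{nT}+\Psi+T\xi^2$. Summing proves the first bound.

For the second bound, $|\mathcal A|>1$ implies $8\epsilon\ge\delta$. So (10) applies with $\epsilon\ge\delta/8$ in every phase. If the loop ends with $|\mathcal A|=1$, there is no further regret. Otherwise $\bar\epsilon>\delta/8$, and the definition of $\bar\epsilon$ with $\xi=0$ gives

$$T\bar\epsilon\le n/\bar\epsilon+n\min\{\bar\epsilon^{-2},\sqrt m\}.$$

This is within the claimed bound.

The computation consists of singular value decompositions, test statistics, and one evaluation of (2) per assortment per phase. ∎

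**Proof of Corollary 1.** Theorem 5 gives the upper bounds. If $T\ge m$, Theorem 3 gives $R^\star\ge c_K\min\{T,\sqrt{nT}+\Psi\}$. If $T<m$, then $R^\star\ge c_KT$ in all three parts, for the following reasons.

- In part 1, $T<m\le\sqrt{nT}+n^{1/3}T^{2/3}$ forces $T\le8n$, and Theorem 3 applies.
- In part 2, $T<n$, and Theorem 3 applies.
- In part 3, Theorem 4 applies with $(m',n')=(m,r)$, and $rm^{1-1/K}\ge m>T$.

It remains to account for $r(m+n)$ in parts 2 and 3. In part 3, use Theorem 4 with $(m',n')=(m,r)$. In part 2, use it with $(m',n')=(r,n)$ if $r\ge C_K\log n$. If instead $r<C_K\log n$, then $\min\{T,rn\}\le C_K\log n\cdot\min\{T,\sqrt{nT}\}$, and Theorem 3 suffices. ∎

**Proof of Corollary 2.** The matrices in the proof of Theorem 3 have rows of Euclidean norm at most $\sqrt2\log2<1$. They belong to the class, with $x'_j=e_j$, and this gives the lower bound.

For the upper bound we may assume $T\ge n$. The Johnson–Lindenstrauss lemma maps $m+n$ vectors of norm at most $\sqrt b$ into dimension $Cb^2\xi^{-2}\log(m+n)$ while changing each inner product by at most $\xi\in(0,1]$. Udell and Townsend (2019) use it in the same way. Apply Theorem 5 with this rank and $\xi^2=\sqrt{n/T}$. Then $r(m+n)+T\xi^2\lesssim\sqrt{nT}$. ∎

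### B.3 Proofs Omitted from Section 4.3

**Proof of Theorem 6.** Run Algorithm 2 with $\bar\epsilon=\sqrt{n/T}$. Ignore the early information except in the following test, which handles all $j\in U$ at once.

Let $M=C\kappa^4nL/\eta^2$ and $n_i=\lceil M\hat\mu_i\rceil$. Draw independent uniform labels $k(i,s)\in U$ for all types $i$ and all $s\ge1$. For $C(M+mL/\beta)$ rounds, offer $A_{k(i,s)}$ on visits $2s-1$ and $2s$ of type $i$. By (3) and Chernoff's bound, w.h.p. each $i\in I$ visits at least $2n_i$ times.

Let $P_{is}$ be the product of the two residuals $Y$ of item $k(i,s)$ on those visits. We regard these independent variables as defined for all $s$, whether or not the visits occur. Put

$$Q_j=\sum_{i\in I}\frac{\hat\mu_i}{n_i}\sum_{s\le n_i}|U|\,\mathbf 1[k(i,s)=j]\,P_{is}.$$

Its mean is $\sum_{i\in I}\hat\mu_i\Delta_{ij}^2/z_i(A_j)^2$, which obeys the bounds (4). Its terms are bounded by $n\kappa^2/M$, and their variances sum to at most $n\kappa^4/M$. By Bernstein's inequality, $Q_j$ is within $\eta$ of its mean w.h.p. So accepting when $Q_j\le4\eta$ is a valid test.

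Conditionally on the history at the start of the test, the label used in any given round is uniform and independent of that round's type. Thus $\mathbb Ef_{i_t}(S_t)=\mathbb EF(S_t)$, and the revenue shortfall is still the expected sum of gaps. All offers lie in $\mathcal A$, so the test costs $\lesssim n/\epsilon+m$. The last term of (10) disappears, and the rest of the proof of Theorem 5 is unchanged. ∎

**Proof of Theorem 7.** Run Algorithm 2 with $\bar\epsilon=\sqrt{n/T}$ and $\eta=\epsilon/\kappa^C$, always using the collision test. We adapt its three components.

When $A_j$ is offered, use the vector residual

$$Y(\Theta)=e_{j_t}-p(A_j;\Theta_{i_tA_j}),\qquad e_0=0 .$$

Its norm is at most $2$. Let $y_i$ be its conditional mean given type $i$, and redefine $\mathrm{err}_j(\Theta)=\sum_i\mu_i\|y_i\|^2$. Integrating the Jacobian along a segment gives

$$\|\Theta_{iA_j}-\Theta^\star_{iA_j}\|\le\kappa\|y_i\|. \tag{11}$$

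*Fitting.* Choose a maximum-volume basis among the rows of $\Theta^\star$. By Cramer's rule, $\Theta^\star$ is a product of matrices in $[-1,1]^{m\times r}$ and $[-b,b]^{r\times n}$. Rounding both factors and clipping the product gives a fixed set $\mathcal N\subset[-b,b]^{m\times n}$ with $\log|\mathcal N|\le Cr(m+n)L$. One of its members is entrywise within $\sqrt\eta/(4\kappa^3)$ of $\Theta^\star$.

Let $\rho(\Theta)=\frac1u\sum_{j\in U}\mathrm{err}_j(\Theta)$. By the derivative bound, that member has $\rho\le\eta/16$.

For $Cr(m+n)L/\eta$ rounds, offer $A_k$ with $k$ uniform in $U$. Minimize the average of $\|Y(\Theta)\|^2$ over $\mathcal N$. The excess loss $\|Y(\Theta)\|^2-\|Y(\Theta^\star)\|^2$ has mean $\rho(\Theta)$, absolute value at most $4$, and second moment at most $16\rho(\Theta)$. By Bernstein's inequality, w.h.p. its average is within $\rho(\Theta)/2+\eta/16$ of $\rho(\Theta)$ for all $\Theta\in\mathcal N$. The minimizer therefore has $\rho\le7\eta/16$, which is the conclusion of Lemma 2.

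*Testing.* The proof of Lemma 3 applies with inner products in place of products, because $\|Y\|\le\kappa$. Freeze only column $j$ of the fitted matrix when $j$ is accepted. By the proof of Lemma 5 and by (11), the frozen columns satisfy $\sum_i\mu_iE_{ij}^2\le9\kappa^8\eta$, where $E=\Theta^\star-\widehat\Theta$.

*Debiasing.* In (2), let $g_{ij}(S)$ be the partial derivative of $f_i(S)$ in the $j$th utility at $\widehat\Theta$. Let $Z_{tj}$ be coordinate $j$ of $H^{-1}Y(\widehat\Theta)$, where $H$ is the Jacobian of $p(A_j;\cdot)$ at $\widehat\Theta_{i_tA_j}$. Regularity gives $\|H^{-1}\|_{\rm op}\le\kappa$, so both quantities are bounded by $\kappa^2$. By Taylor's theorem,

$$\Big|f_i(S)-\hat f_i(S)-\sum_{j\in S}g_{ij}(S)E_{ij}\Big|\le\kappa^4\|E_{iS}\|^2,\qquad \big|\mathbb E[Z_{tj}\mid i_t=i]-E_{ij}\big|\le\kappa^4\|E_{iA_j}\|^2 .$$

The linear terms cancel as in Lemma 1. The remaining bias is at most $18\kappa^{16}\eta\le\epsilon/2$. Blocks of $C\kappa^{11}L/\epsilon^2$ rounds make the sampling error at most $\epsilon/2$ w.h.p.

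Thus (10) holds with last term $n\sqrt m$. Summing over phases and adding $8T\bar\epsilon$ proves the theorem. ∎
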